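# LIPSCHITZ SELECTIONS OF AUTOCONJUGATE REPRESENTATIONS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

We show that, in any Banach space, autoconjugate representations can be chosen for all monotone operators at once so as to satisfy a stability estimate with an absolute constant. The choice is locally Lipschitz, for the cosmic distance, at the operators whose Fitzpatrick function has a domain with nonempty interior. We also treat Lipschitz couplings and, for graph convergence in a separable infinite dimensional Hilbert space, we find the exact modulus of monotonicity which allows a continuous choice.

## 1. Introduction

Fitzpatrick [5] attached a convex function $f_M$ to each monotone operator $M$. Penot [17, Theorem 4] proved, for a general coupling, that an autoconjugate function $q$ lies between $f_M$ and its conjugate $p_M$; see also Svaiter [23] and Marques Alves and Svaiter [12]. In reflexive spaces, formulas for $q$ were given by Penot and Zălinescu [18] (under a qualification condition), Bauschke and Wang [2] and Ghoussoub [7].

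Applications to homogenisation and structural stability [8, 24] involve operators which vary. Penot and Zălinescu [19], Ghoussoub, Moameni and Zárate Sáiz [8] and García and Lassonde [6] deduce the convergence of operators from that of their representations. For subdifferentials the converse is provided by Attouch's theorem [1]. This leads to the following problem: can one choose a single map $M\mapsto q_M$ such that the distance between $q_M$ and $q_N$ is controlled by the distance between $M$ and $N$?

Our main result (Theorem 5) adds to the conclusion of Penot's theorem, in every Banach space and without maximality, the estimate
$$\min(\kappa(M),\kappa(N))^2\,\rho(q_M,q_N)\le 160\,\rho(M,N).$$
Here $\rho$ is the cosmic distance, and $\kappa(M)$ is a number which is positive exactly when $\operatorname{dom}f_M$ has nonempty interior. The exponent 2 cannot be lowered below 1; we do not know its best value. Theorem 8 treats Lipschitz couplings, with the best constant. Theorem 10 concerns graph convergence in a separable infinite dimensional Hilbert space. There, a continuous choice exists on the class of maximal monotone operators whose increments satisfy $\langle\Delta x^*,\Delta x\rangle\ge\alpha(\|\Delta x\|^2+\|\Delta x^*\|^2)$, with $0<\alpha\le1/2$, if and only if $\alpha\ge1/6$.

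## 2. Dualities and distances

Let $c:W\times Y\to\mathbb R$ be a coupling and let $Z:=W\times Y$. For $z=(w,y)$, $z'=(w',y')$ and $h:Z\to\overline{\mathbb R}$ put
$$b(z,z'):=c(w,y')+c(w',y),\qquad h^D(z):=\sup_{z'\in Z}\big(b(z,z')-h(z')\big).$$
Operators are identified with their graphs, which are always assumed nonempty. An operator $M$ is *$c$-monotone* if $b(m,m')\le c(m)+c(m')$ for $m,m'\in M$. Let $c_M$ equal $c$ on $M$ and $+\infty$ elsewhere, and let $f_M:=c_M^D$, $p_M:=f_M^D$.

**Definition 1.** A function $q$ is *autoconjugate* if $q=q^D$. It is an *autoconjugate representation* of $M$ if in addition $f_M\le q\le p_M$.

Since $D$ reverses the order and $p_M\le c_M$, an autoconjugate $q$ represents $M$ if and only if $q\le c_M$. If $M$ is maximal $c$-monotone, one then has $M=\{q=c\}$ by [17, Lemma 2]. We shall use the following case of [17, Proposition 6].

**(P)** *Let $k$ be a symmetric real function on $E\times E$, where $E$ is a nonempty set. If $p:E\to\mathbb R\cup\{+\infty\}$ satisfies $p(z)+p(z')\ge k(z,z')$ for all $z,z'$, there is $q:E\to\mathbb R\cup\{+\infty\}$ with $q\le p$ and $q(z)=\sup_{z'}(k(z,z')-q(z'))$ for all $z$.*

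Except in Theorem 8 and Proposition 9, $X$ is a real Banach space, $Z=X\times X^*$, $c(x,x^*)=\langle x^*,x\rangle$ and $|(x,x^*)|^2=\|x\|^2+\|x^*\|^2$. On $V:=Z\times\mathbb R\times\mathbb R$ we use the norm and the symmetric bilinear form
$$|(z,t,s)|^2:=|z|^2+t^2+s^2,\qquad \beta\big((z,t,s),(z',t',s')\big):=ts'+t's-b(z,z').$$
One has $\sup_{|v'|\le1}\beta(v,v')=|v|$. Hence, for a closed ball $B(e,r)$,
$$\beta(\cdot,v)\ge0\text{ on }B(e,r)\iff\beta(e,v)\ge r|v|.\tag{1}$$
For $A\subset V$ let $A^+:=\{v:\beta(v,a)\ge0\ \forall a\in A\}$. We call $A$ *positive* if $A\subset A^+$.

For a function $h$ on $Z$ with nonempty epigraph, let
$$S(h):=\{v/|v|:\ v=(z,1,s),\ s\ge h(z)\}.$$
Then
$$(z,1,s)\in S(h)^+\iff h^D(z)\le s.\tag{2}$$
The *cosmic distance* $\rho(h,h')\le2$ is the Hausdorff distance between $S(h)$ and $S(h')$ (see [16, 21]). For operators we put $S(M):=S(c_M)$ and $\rho(M,N):=\rho(c_M,c_N)$. If $M$ is monotone, $S(M)$ is positive. We shall use the elementary inequality
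$$\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|\qquad(v,v'\ne0).\tag{3}$$

The map $(z,t,s)\mapsto(z/t,s/t)$ is Lipschitz on the unit vectors whose coordinate $t$ exceeds a given positive number. So for each $R$ there is $C_R$ such that, when $\rho(h,h')\le1/C_R$, each point of norm at most $R$ in either epigraph is at distance at most $C_R\,\rho(h,h')$ from the other. Thus $\rho$ controls the bounded Hausdorff (Attouch–Wets) distances. For maximal monotone operators in reflexive spaces, it gives exactly the bounded Hausdorff convergence of graphs, as the next lemma shows.

**Lemma 2.** *Let $X$ be reflexive, $M$ maximal monotone and $M_n$ monotone. Then $\rho(M_n,M)\to0$ if and only if $\sup\{d(m,M_n):m\in M,\ |m|\le R\}\to0$ for every large $R$.*

**Proof:** Necessity follows from the preceding remark. For sufficiency, note that translation of operators by $-a$ is induced by the isomorphism
$$(z,t,s)\mapsto(z-ta,\ t,\ s-b(z,a)+tc(a))$$
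of $V$, which depends continuously on $a$ in operator norm. Taking $a\in M$ and $a_n\in M_n$ with $a_n\to a$, we may suppose that $0\in M\cap M_n$. Then $c\ge0$ on $M\cup M_n$.

By [22, Section 10], for each $y\in Z$ there is $m\in M$ with
$$c(y-m)=-\tfrac12|y-m|^2.\tag{4}$$
Since $0\le c(m)\le-\frac12|m-y|^2+|m-y||y|+\frac12|y|^2$, one has $|m|\le4|y|$.

Fix $L\ge1$, let $M^L:=M\cap B(0,8L)$ and let $0<\varepsilon\le1/(2+2L)$. For large $n$, approximating the points of $M^L$ by points of $M_n$ gives
$$c(z-m)\ge-\varepsilon(1+|z|)\qquad\forall z\in M\cup M_n,\ \forall m\in M^L.$$
Let $v=(z,1,s)$ with $z\in M\cup M_n$ and $s\ge c(z)$.

If $|v|\le2L$, relation (4) with $y=z$ gives $m\in M^L$ with $|z-m|^2\le2\varepsilon(1+2L)$. If $\varepsilon$ is small enough in terms of $L$, then $v$ is within $1/L$ of $(m,1,\max(s,c(m)))$.

If $|v|>2L$, put $\theta:=L/|v|<1/2$ and apply (4) with $y=\theta z$. The identity
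$$c(\theta z-m)=\theta c(z-m)+(1-\theta)c(m)-\theta(1-\theta)c(z)$$
yields
$$\tfrac12|\theta z-m|^2+(1-\theta)c(m)\le(1-\theta)\theta s+\tfrac12.$$
So $|\theta z-m|^2\le2L+1$ and $c(m)\le\theta s+1$. Thus $\theta v$, whose norm is $L$, is within $\sqrt{2L+3}$ of $(m,1,\theta s+1)$.

By (3), each point of $S(M)\cup S(M_n)$ is within $2\sqrt{2L+3}/L$ of $S(M^L)\subset S(M)$. Moreover $d(\cdot,S(M_n))\to0$ uniformly on $S(M^L)$. Letting $n$ and then $L$ tend to infinity gives the result. ∎

Put $\ell(z,t,s):=t+s$ and consider the convex cone
$$G:=\{v:|v|\le\ell(v)\}=\{(z,t,s):t,s\ge0,\ |z|^2\le2ts\}.$$
It is positive, since $ts'+t's\ge2\sqrt{tst's'}\ge|z||z'|$ on $G\times G$. Note also that $\ell(v)\le\sqrt2|v|$ on $V$.

**Definition 3.** For a monotone operator $M$, let $A_M:=G\cap S(M)^+$ and
$$\kappa(M):=\sup\{r\ge0:\ B(e,r)\subset A_M\text{ for some }e\text{ with }\ell(e)=1\}.$$

The vector $\omega:=(0,0,1)$ belongs to $A_M$, and $0\le\kappa(M)\le1$.

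**Lemma 4.** *Let $M,N$ be monotone, let $\varepsilon:=\rho(M,N)$, and let $B(e,r)\subset A_M$ with $\ell(e)=1$.*

(a) *If $\varepsilon\le r$, then $B(e,r-\varepsilon)\subset A_N$. Hence $|\kappa(M)-\kappa(N)|\le\varepsilon$.*

(b) *If $u\in A_N$, $a\ge0$ and $ar\ge\varepsilon|u|$, then $u+ae\in A_M$.*

(c) *$\kappa(M)>0$ if and only if $\operatorname{dom}f_M$ has nonempty interior.*

**Proof:** (a) By (1), $\beta(e,\cdot)\ge r$ on $S(M)$. As $|e|\le1$, one has $\beta(e,\cdot)\ge r-\varepsilon$ on $S(N)$, and (1) applies again.

(b) One has $u+ae\in G$, and $\beta(u+ae,v)\ge-\varepsilon|u|+ar\ge0$ for $v\in S(M)$.

(c) By (2), the section $t=1$ of the cone $A_M\subset\{t\ge0\}$ is the epigraph of $\max(f_M,\frac12|\cdot|^2)$. It has nonempty interior if and only if $\operatorname{dom}f_M$ does, since a closed proper convex function on a Banach space is continuous on the interior of its domain. ∎

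## 3. Lipschitz representations of monotone operators

The condition $\kappa(M)>0$ holds in the following situations.

**Example 1.** Suppose that, for some $a\in(0,1]$ and $a'\ge0$,
$$c(m)\ge a|m|-a'\qquad\forall m\in M.\tag{5}$$
This covers bounded graphs and the usual growth condition $\langle x^*,x\rangle\ge\gamma(\|x\|^p+\|x^*\|^{p'})-\gamma'$, with $\gamma>0$ and $p,p'>1$. Let $e:=(0,1,2a'+1)$. For $m\in M$ and $s\ge c(m)$,
$$\beta(e,(m,1,s))=s+2a'+1\ge\max(a|m|,1,|s|).$$
Also $\ell(e)-|e|\ge2-\sqrt2$. Hence $B(e,a/5)\subset A_M$ and $\kappa(M)\ge a/(10+10a')$.

**Example 2.** If $X$ is reflexive, the operators with $\kappa>0$ form an open dense subset of the maximal monotone operators. Openness is given by Lemma 4(a). For density, let $J$ be the duality map and $0<\varepsilon\le1/2$. If $M$ is maximal monotone, so is $M_\varepsilon:=((M+\varepsilon J)^{-1}+\varepsilon J^{-1})^{-1}$, by the sum theorem [20]. Each $m\in M$ gives rise to points $w\in M_\varepsilon$ with
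$$|w-m|\le3\varepsilon|m|,\qquad c(w)\ge c(m)+\varepsilon|m|^2/4,$$
and all points of $M_\varepsilon$ arise in this way. As $c$ has a continuous affine minorant on $M$, the operator $M_\varepsilon$ satisfies (5). By Lemma 2, $\rho(M_\varepsilon,M)\to0$ as $\varepsilon\to0$.

We can now state the main result.

**Theorem 5.** *Let $X$ be any real Banach space. One can assign to every monotone operator $M:X\rightrightarrows X^*$ a closed proper convex function $q_M$ on $X\times X^*$, with $q_M^D=q_M$ and $f_M\le q_M\le p_M$, in such a way that for all monotone $M,N$*
$$\min(\kappa(M),\kappa(N))^2\,\rho(q_M,q_N)\le160\,\rho(M,N).\tag{6}$$
*If $M$ is maximal monotone, then $M=\{q_M=c\}$.*

Lemma 4 and Example 1 give the following consequence.

**Corollary 6.** *The map $M\mapsto q_M$ is locally Lipschitz for $\rho$ on the open set of monotone operators with $\operatorname{int}\operatorname{dom}f_M\ne\emptyset$. On the monotone operators satisfying (5) it is Lipschitz, with a constant depending only on $a$ and $a'$.*

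Taking the closure of a graph changes none of $f_M$, $p_M$, $\kappa$, $\rho$. So it suffices to consider the set $\mathcal M$ of closed monotone operators, on which $\rho$ is a metric. For $M,N\in\mathcal M$ put
$$r_{MN}:=\tfrac12\min(\kappa(M),\kappa(N)),$$
and call $M$ and $N$ *adjacent* if $0<\rho(M,N)<r_{MN}$.

We derive the theorem from a statement about cones. As in [17, 23], its proof uses Zorn's lemma, but here all the operators are treated together. A vector added to one cone has to be carried to the others along every chain of adjacent operators. The main point is that the vectors so obtained are compatible.

**Proposition 7.** *There is a family $(C_M)_{M\in\mathcal M}$ of convex cones in $V$ such that $S(M)\subset C_M=C_M^+$ and, whenever $M$ and $N$ are adjacent,*
$$d(v,C_M)\le20\,\rho(M,N)\,r_{MN}^{-2}\,|v|\qquad\forall v\in C_N.$$

**Proof:** *Step 1: transition maps.* Let $\{M,N\}$ be an adjacent pair, $\varepsilon:=\rho(M,N)$ and $r:=r_{MN}$. Since $r+\varepsilon<\kappa(M)$, Lemma 4(a) provides $e=e_{MN}=e_{NM}$ with $\ell(e)=1$ and $B(e,r)\subset A_M\cap A_N$. Define $T=T_{MN}=T_{NM}$ by
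$$Tv:=v+20\,\varepsilon r^{-2}\beta(e,v)\,e.$$
This linear map satisfies
$$\beta(Tv,v')=\beta(v,Tv'),\qquad|Tv-v|\le20\,\varepsilon r^{-2}|v|.\tag{7}$$

For each $M\in\mathcal M$ let $K_M$ be the convex cone generated by $S(M)\cup A_M$. It is positive, since $S(M)$ and $G$ are positive and $A_M\subset S(M)^+$.

We claim that $T_{MN}K_N\subset K_M$. Let $v\in S(N)\cup A_N$. By (1), $\beta(e,v)\ge r|v|$, so that $Tv=v+ae$ with $ar\ge20\varepsilon|v|$. If $v\in A_N$, then $Tv\in A_M$ by Lemma 4(b). If $v\in S(N)$, choose $v'\in S(M)$ with $|v-v'|\le2\varepsilon\le ar$. Then
$$Tv=v'+a\big(e+(v-v')/a\big)\in K_M.$$

*Step 2: a maximal family.* Consider the families $(C_M)_{M\in\mathcal M}$ of positive convex cones such that $K_M\subset C_M$ for all $M$ and $T_{MN}C_N\subset C_M$ for all adjacent $M,N$. By Step 1, $(K_M)$ is such a family. The termwise union of a chain of such families is again one. We can therefore fix a maximal family $(C_M)$.

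The required estimate follows from (7), so it remains to prove that $C_M^+\subset C_M$. Note that (7) and $T_{MN}C_M\subset C_N$ give
$$T_{MN}C_N^+\subset C_M^+.\tag{8}$$

*Step 3: transport along a path.* Let $M=M_0,M_1,\dots,M_n$ be a *path*, that is, a sequence in which consecutive operators are adjacent. Write $\varepsilon_i,r_i,e_i,T_i$ for the data of the pair $\{M_{i-1},M_i\}$. Given $w\in C_M^+$, put $w_0:=w$, $w_i:=T_iw_{i-1}$ and $u_i:=w_i-w$. Thus
$$u_i=u_{i-1}+a_ie_i,\qquad a_i:=20\,\varepsilon_ir_i^{-2}\beta(e_i,w_{i-1}).$$
We claim that
$$u_i\in A_{M_i}\qquad(0\le i\le n).\tag{9}$$

By (8), $w_{i-1}\in C_{M_{i-1}}^+$. Hence (1) gives
$$\beta(e_i,w_{i-1})\ge r_i|w_{i-1}|.\tag{10}$$
In particular $a_i\ge0$, $u_i\in G$ and $\ell(u_i)=a_1+\dots+a_i$. Let us show by induction on $i\ge1$ that
$$\beta(e_i,w_{i-1})\ge\tfrac12r_i\max(|w|,|u_{i-1}|).\tag{11}$$
Put $L:=\varepsilon_1+\dots+\varepsilon_{i-1}$.

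Suppose first that $L\le r_i/2$, as is the case for $i=1$. Since $\rho(M,M_{i-1})\le L$, Lemma 4(a) gives $B(e_i,r_i/2)\subset A_M$. Hence $\beta(e_i,w)\ge r_i|w|/2$. As $G$ is positive and contains $u_{i-1}$ and $B(e_i,r_i)$, we also have $\beta(e_i,u_{i-1})\ge r_i|u_{i-1}|$. Adding these inequalities gives (11).

Suppose now that $L>r_i/2$. For $1\le j<i$, Lemma 4(a) and $\varepsilon_i<r_i$ give
$$2r_j\le\kappa(M_j)\le\kappa(M_{i-1})+L\le2r_i+\varepsilon_i+L\le7L.$$
By the induction hypothesis, $a_j\ge10\varepsilon_j|w|/r_j\ge20\varepsilon_j|w|/(7L)$. Summing over $j<i$, we obtain
$$|u_{i-1}|\ge\frac{\ell(u_{i-1})}{\sqrt2}\ge\frac{20}{7\sqrt2}|w|\ge2|w|.$$
Therefore $|w_{i-1}|\ge|u_{i-1}|/2$, and (11) follows from (10).

Relation (11) shows that $a_ir_i\ge\varepsilon_i|u_{i-1}|$ for all $i$. Since $u_0=0$, repeated use of Lemma 4(b) proves (9).

*Step 4: self-polarity.* Let $w\in C_M^+$ with $\beta(w,w)\ge0$. For a path $\pi$ starting at $M$, let $T_\pi:=T_n\cdots T_1$, with $T_\pi=I$ if $n=0$. For each $N\in\mathcal M$, let $C_N'$ be the convex cone generated by $C_N$ and the vectors $T_\pi w$, where $\pi$ runs over the paths from $M$ to $N$.

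These vectors lie in $C_N^+$ by (8). If $\pi,\pi'$ are two such paths, let $\gamma$ be the path from $M$ to $M$ consisting of $\pi$ followed by the reverse of $\pi'$. By (9), $T_\gamma w-w\in A_M\subset C_M$. By (7),
$$\beta(T_\pi w,T_{\pi'}w)=\beta(T_\gamma w,w)=\beta(w,w)+\beta(T_\gamma w-w,w)\ge0.$$
So each $C_N'$ is positive. By construction $T_{NN'}C'_{N'}\subset C'_N$ for adjacent $N,N'$. Maximality now gives $C'_M=C_M$, so that $w\in C_M$.

Finally, suppose that some $w\in C_M^+$ has $\beta(w,w)<0$. Since $\omega\in C_M$, one has $\beta(\omega,w)\ge0$. Adding to $w$ a small positive multiple of an element of $S(M)$, we may suppose that $\beta(\omega,w)>0$. As $\beta(\omega,\omega)=0$, there is $\lambda>0$ such that $w':=w+\lambda\omega\in C_M^+$ satisfies $\beta(w',w')=0$. By what precedes, $w'\in C_M$. Then
$$0=\beta(w',w')=\beta(w',w)+\lambda\beta(w,\omega)>0,$$
which is impossible. Thus $C_M^+=C_M$. ∎

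**Proof of Theorem 5:** Put $q_M(z):=\inf\{s:(z,1,s)\in C_M\}$. The cone $C_M=C_M^+$ is closed and contains $\omega$. Hence it lies in $\{t\ge0\}$, and its section $t=1$ is the epigraph of $q_M$. Since $S(M)\subset C_M\subset S(M)^+$, one has $f_M\le q_M\le c_M$. So $q_M$ is closed, proper and convex.

Adding small positive multiples of an element of $S(M)$ shows that the points with $t>0$ are dense in $C_M$. Thus $S(q_M)$ is dense in the set of unit vectors of $C_M$, and $S(q_M)^+=C_M$. By (2), $q_M^D=q_M$. So $q_M$ is an autoconjugate representation of $M$, which also gives the last assertion of the theorem.

If $M,N$ are adjacent, Proposition 7 and (3) give $\rho(q_M,q_N)\le40\rho(M,N)r_{MN}^{-2}$, which is (6). If $M\ne N$ are not adjacent, the left side of (6) is at most $4r_{MN}\le4\rho(M,N)$. ∎

The factor involving $\kappa$ cannot be omitted.

**Example 3.** Let $X=\mathbb R^4$, with orthonormal basis $(e_i)$, and let $0<\delta\le1/2$. Let $M$ and $N$ be the unions of the four rays generated respectively by
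$$(\pm e_1+\delta(e_2+e_3),0),\quad(0,\pm e_4+\delta(e_3-e_2))$$
and by
$$(\pm e_1+\delta e_2,0),\quad(0,\pm e_4+\delta e_3).$$
Both are monotone, and $\rho(M,N)\le2\delta$ by (3). The ball of radius $\delta/2$ about $((-e_3,-e_2),2,2)$ lies in $A_M\cap A_N$, so that $\kappa(M),\kappa(N)\ge\delta/8$.

Let $q,q'$ be any autoconjugate representations of $M,N$. By convexity, $q\le0$ on the ray through $u:=((e_2+e_3)/\sqrt2,0)$, and $q'\le0$ on the ray through $u':=(0,e_3)$. So $v:=(u,0,0)$ and $v':=(u',0,0)$ lie in the closures of $S(q)$ and $S(q')$ respectively. As $S(q)$ is positive and $\beta(v,v')=-1/\sqrt2$, we get $\rho(q,q')\ge1/\sqrt2$. Letting $\delta\to0$, we see that no choice of representations satisfies (6) with an exponent less than 1, whatever the constant.

When the coupling itself is Lipschitz, no such factor is needed.

**Theorem 8.** *Let $W,Y$ be metric spaces, give $Z=W\times Y$ the sum metric, and let $c:Z\to\mathbb R$ be 1-Lipschitz. One can assign to every $c$-monotone operator $M$ an autoconjugate representation $q_M$ so that*
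$$q_M\le q_N+2\operatorname{haus}(M,N)$$
*for all $M,N$, where $\operatorname{haus}$ is the Hausdorff distance. In general the constant 2 cannot be lowered.*

This follows from a version of (P) with parameters. It is the counterpart, for couplings and for functions with infinite values, of the injectivity of the hull of a metric space (Isbell [9], Dress [3]; see [11, Section 3]).

**Proposition 9.** *Let $c$ be any real coupling, let $d$ be a pseudometric on a set $\Lambda$ with values in $[0,+\infty]$, and let $p_\lambda:Z\to\mathbb R\cup\{+\infty\}$ for $\lambda\in\Lambda$. There are autoconjugate functions $q_\lambda\le p_\lambda$ with $q_\lambda\le q_\mu+d(\lambda,\mu)$ for all $\lambda,\mu$ if and only if*
$$b(z,z')\le p_\lambda(z)+p_\mu(z')+d(\lambda,\mu)\qquad\forall z,z'\in Z,\ \forall\lambda,\mu\in\Lambda.\tag{12}$$

**Proof:** Necessity follows from $b(z,z')\le q_\lambda(z)+q_\lambda(z')$. For sufficiency we may suppose that $d$ is finite, by treating separately each class of parameters at finite mutual distance. Apply (P) on $Z\times\Lambda$ with the kernel $b(z,z')-d(\lambda,\mu)$. We get functions $q_\lambda\le p_\lambda$ with
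$$q_\lambda(z)=\sup_{z',\mu}\big(b(z,z')-d(\lambda,\mu)-q_\mu(z')\big).$$
The triangle inequality gives $q_\lambda\le q_\mu+d(\lambda,\mu)$. Hence, for each $z'$, the supremum over $\mu$ is attained at $\mu=\lambda$, and $q_\lambda=q_\lambda^D$. ∎

**Proof of Theorem 8:** For $z\in M$, the function $z'\mapsto b(z,z')-c(z)-c(z')$ is 2-Lipschitz and nonpositive on $M$. So the functions $c_M$ satisfy (12) with $d=2\operatorname{haus}$.

For the last assertion take $W=Y=[-1,1]$, $c(w,y)=wy$, $M=\{0\}\times Y$ and $N=\{1\}\times Y$. Then $\operatorname{haus}(M,N)=1$, while (12) with $z=(0,1)$ and $z'=(1,-1)$ requires $d(M,N)\ge2$. ∎

## 4. Representations and graph convergence

Let now $X=X^*=H$ be a separable real Hilbert space. *Graph convergence* means Painlevé–Kuratowski convergence of graphs for the norm of $Z$. Recall that $q_n\to q$ in the sense of *Mosco* if each point of $\operatorname{epi}q$ is a norm limit of points of $\operatorname{epi}q_n$, and $q(z)\le\liminf q_n(z_n)$ whenever $z_n\to z$ weakly.

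For $0<\alpha\le1/2$, let $\mathcal M_\alpha$ be the set of maximal monotone operators $M$ such that
$$c(m-m')\ge\alpha|m-m'|^2\qquad\forall m,m'\in M.$$
The union of these sets consists of the strongly monotone Lipschitz maps of $H$.

**Theorem 10.** (a) *If $\alpha\ge1/6$, one can assign to every $M\in\mathcal M_\alpha$ an autoconjugate representation $q_M$ so that, for $M_n,M\in\mathcal M_\alpha$, the sequence $(M_n)$ graph converges to $M$ if and only if $(q_{M_n})$ Mosco converges to $q_M$.*

(b) *If $\alpha<1/6$ and $H$ is infinite dimensional, there is a sequence in $\mathcal M_\alpha$ which graph converges to the identity and no subsequence of which has Mosco convergent autoconjugate representations.*

Assertion (a) rests on a continuous version of (P). Its proof uses Michael's theorem, as has been done for Lipschitz extensions in [10, 4]. The convex structure involved is that of the proximal average (see [2]).

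**Proposition 11.** *Let $\Lambda$ be a metrisable space and let $p_\lambda:Z\to\mathbb R\cup\{+\infty\}$ satisfy $p_\lambda\ge p_\lambda^D$ for $\lambda\in\Lambda$. Suppose that, whenever $\lambda_n\to\lambda$, each point of $\operatorname{epi}p_\lambda^D$ is a norm limit of points of $\operatorname{epi}p_{\lambda_n}^D$. Then there are autoconjugate functions $q_\lambda\le p_\lambda$ such that $\lambda\mapsto q_\lambda$ is Mosco continuous.*

**Proof:** For a closed proper convex function $q$ on $Z$, let
$$E_q(y):=\min_z\big(q(z)+\tfrac12|y-z|^2\big).$$
We recall some facts due to Moreau [15]. The envelopes $E_q$ are exactly the continuous convex functions $E$ for which $\frac12|\cdot|^2-E$ is convex. Their gradients $\nabla E_q=I-\operatorname{prox}_q$ are nonexpansive. Moreover
$$E_q+E_{q^*}=\tfrac12|\cdot|^2,\qquad q(z)=\sup_y\big(E_q(y)-\tfrac12|y-z|^2\big).\tag{13}$$

Let $\tau(x,x^*):=(x^*,x)$, so that $q^D=q^*\circ\tau$. It follows that $q\mapsto E_q$ maps the autoconjugate functions bijectively onto the convex set
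$$\mathcal E:=\{E\text{ continuous and convex}:\ E+E\circ\tau=\tfrac12|\cdot|^2\}.$$
By Attouch's theorem [1, Theorems 3.26 and 3.66], Mosco convergence of closed proper convex functions amounts to pointwise convergence of their proximal maps together with convergence of their envelopes at one point. Elements of $\mathcal E$ vanish at $0$. So, for autoconjugate functions, it amounts to pointwise convergence of $\nabla E_q$.

Let $(y_j)$ be dense in $Z$, with $y_1=0$. The map
$$E\mapsto\big(2^{-j}(1+|y_j|)^{-1}\nabla E(y_j)\big)_j$$
is an affine injection of $\mathcal E$ into $\ell^2(Z)$. As the gradients are nonexpansive, convergence in $\ell^2(Z)$ corresponds to their pointwise convergence. The image is closed. Indeed, if the $\nabla E_n$ converge pointwise, then the functions $E_n(y)=\int_0^1\langle\nabla E_n(\theta y),y\rangle\,d\theta$ converge pointwise to some $E\in\mathcal E$, and $\lim\nabla E_n(y)$, being a subgradient of $E$ at $y$, equals $\nabla E(y)$.

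Let $\Phi(\lambda)$ be the set of autoconjugate functions $q\le p_\lambda$, regarded as a subset of $\ell^2(Z)$. It is nonempty by (P). It is closed and convex because, by (13), $q\le p_\lambda$ means that $E_q(y)\le p_\lambda(z)+\frac12|y-z|^2$ for all $y,z$.

Let us show that $\Phi$ is lower semicontinuous. Let $\lambda_n\to\lambda$ and $q\in\Phi(\lambda)$, and let $((z_j,s_j))_j$ be dense in $\operatorname{epi}q$. Since $q\ge p_\lambda^D$, there are $(z_j^n,s_j^n)\in\operatorname{epi}p_{\lambda_n}^D$ converging to $(z_j,s_j)$. As $b(z_i,z_j)\le s_i+s_j$, a diagonal argument gives $k_n\to\infty$ and $\varepsilon_n\to0$, $\varepsilon_n\ge0$, such that
$$b(z_i^n,z_j^n)\le s_i^n+s_j^n+2\varepsilon_n\qquad(i,j\le k_n).$$
Let $h_n$ be the largest function below $p_{\lambda_n}$ with $h_n(z_j^n)\le s_j^n+\varepsilon_n$ for $j\le k_n$. The last inequality, together with $s_j^n\ge p_{\lambda_n}^D(z_j^n)$ and $p_{\lambda_n}\ge p_{\lambda_n}^D$, shows that $h_n(z)+h_n(z')\ge b(z,z')$ for all $z,z'$. So (P) gives an autoconjugate $q_n\le h_n$, and $q_n\in\Phi(\lambda_n)$.

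By density, each $(y,s)\in\operatorname{epi}q$ is a limit of points $(y^n,s^n)\in\operatorname{epi}q_n$. If $z^n\to z$ weakly, then
$$q_n(z^n)\ge b(z^n,y^n)-s^n\to b(z,y)-s.$$
Hence $\liminf q_n(z^n)\ge q^D(z)=q(z)$, and $q_n\to q$ in the sense of Mosco.

By Michael's theorem [13, Theorem 3.2″], a lower semicontinuous multimapping from a metrisable space into a Banach space, with nonempty closed convex values, has a continuous selection. Applied to $\Phi$, it gives the result. ∎

**Proof of Theorem 10:** We use the coordinates $\xi=(x+x^*)/\sqrt2$, $\eta=(x-x^*)/\sqrt2$, in which
$$c(\xi,\eta)=\tfrac12(|\xi|^2-|\eta|^2),\qquad\tau(\xi,\eta)=(\xi,-\eta).$$
By Minty's parametrisation [14], the elements of $\mathcal M_\alpha$ are the graphs of the $k$-Lipschitz maps $F:H\to H$, where $k^2=(1-2\alpha)/(1+2\alpha)$. Graph convergence is pointwise convergence of these maps, which is metrisable. Note that $\alpha\ge1/6$ if and only if $k^2\le1/2$.

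(a) If $M$ is the graph of $F$, put
$$u_M(\xi,\eta):=\sup_{\zeta\in H}\big(|\eta-F\zeta|^2-\tfrac12|\xi-\zeta|^2\big),\qquad h_M:=c+u_M.$$
Then $u_M\ge0$, and $u_M=0$ on $M$ since $k^2\le1/2$. So $h_M\le c_M$. For $z=(\xi,\eta)$ and $z'=(\xi',\eta')$, the choice $\zeta=(\xi+\xi')/2$ gives
$$u_M(z)+u_M(z')\ge\tfrac12|\eta-\eta'|^2-\tfrac14|\xi-\xi'|^2\ge-c(z-z').$$
This means that $h_M\ge h_M^D$.

Let $M_n\to M$, with corresponding maps $F_n\to F$. The formula
$$h_M(\xi,\eta)=\tfrac12|\eta|^2+\sup_\zeta\big(\langle\xi,\zeta\rangle-2\langle\eta,F\zeta\rangle+|F\zeta|^2-\tfrac12|\zeta|^2\big)$$
shows that $h_M(z)\le\liminf h_{M_n}(z_n)$ whenever $z_n\to z$ weakly. Combining the choice $\zeta=0$ and the inequality $h_{M_n}\ge c$, with weights $2/3$ and $1/3$, gives
$$h_{M_n}(z)\ge\tfrac16|z|^2-\tfrac43|F_n(0)|\,|z|.$$
Moreover $h_{M_n}\le0$ at the points $(0,F_n(0))$, which form a bounded sequence. Hence, for fixed $y$, points which attain the supremum defining $h_{M_n}^D(y)$ to within $1/n$ form a bounded sequence. Passing to weakly convergent subsequences, we obtain
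$$\limsup h_{M_n}^D(y)\le h_M^D(y).$$
Proposition 11 now provides a Mosco continuous family of autoconjugate functions $q_M\le h_M\le c_M$.

For the converse implication, let $m=(\xi,F\xi)\in M$. Then $q_M(m)+q_M^*(\tau m)=2c(m)=\langle m,\tau m\rangle$. Thus $\tau m\in\partial q_M(m)$, that is,
$$(\xi,F\xi)=\operatorname{prox}_{q_M}(2\xi,0).$$
Mosco convergence of $(q_{M_n})$ to $q_M$ therefore implies pointwise convergence of $(F_n)$ to $F$.

(b) Here $k^2>1/2$. Let $(e_n)$ be an orthonormal sequence and let $M_n$ be the graph of $F_n\xi:=k\langle\xi,e_n\rangle e_1$. Then $F_n\to0$ pointwise, and the zero map corresponds to the identity operator.

Suppose that, along a subsequence, autoconjugate representations $q_n$ of $M_n$ Mosco converge to some $q$. The points $\pm(e_n,ke_1)\in M_n$ converge weakly to $\pm z$, where $z:=(0,ke_1)$. Hence $q(\pm z)\le s:=(1-k^2)/2$. Choose $(z_n^\pm,s_n^\pm)\in\operatorname{epi}q_n$ converging in norm to $(\pm z,s)$. Since $q_n$ is autoconjugate, $b(z_n^+,z_n^-)\le s_n^++s_n^-$. In the limit,
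$$k^2=b(z,-z)\le1-k^2,$$
which contradicts $k^2>1/2$. ∎
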